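# Limits of Unlabeled Data in Distributed Averaging under Input-Dependent Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** For bounded outputs, unlabeled data are known to increase the number of machines that distributed minimum error entropy (MEE) regression can use. We show that this gain does not extend to symmetric noise whose law depends on the input and which is only required to have a bounded moment of order $\alpha<2$. With $N$ labels, regularity $r\ge\frac12$ and capacity exponent $\beta$, no average of $m$ local estimators has worst-case mean squared error $O(N^{-2r/(2r+\beta)})$ unless $m=O(N^{1-1/(2r+\beta)})$. The local estimators are arbitrary and may know the input distribution. For $\frac12\le r\le1$ and an outlier probability of at most one tenth at each input, this limit is sharp up to one logarithm. It is reached without unlabeled data by a constrained, regularized MEE algorithm with a fixed scaling parameter.

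**Keywords:** MEE algorithm; distributed method; semi-supervised approach; heavy-tailed noise; minimax lower bound; reproducing kernel Hilbert spaces

## 1. Introduction

The minimum error entropy (MEE) principle fits a regression model by making its residuals as concentrated as possible [1]. Its main attraction over least squares is its resistance to outliers. Since the criterion involves all pairs of examples, large data sets are often divided among $m$ machines, whose outputs are then averaged.

Let $y=g_\rho(x)+\varepsilon$. In its kernel form, MEE estimates $f_\rho(x,x')=g_\rho(x)-g_\rho(x')$. With the Gaussian window and scaling parameter $h$, the criterion on a sample of size $n$ is, up to normalization and diagonal terms:

$$\mathcal R(f)=\frac1{n(n-1)}\sum_{j\ne k}\Psi\big(f(x_j,x_k)-y_j+y_k\big),\qquad \Psi(t)=\frac{h^2}2\big(1-e^{-t^2/h^2}\big).\tag{1}$$

Wang and Hu [2] studied distributed gradient descent for MEE with $N$ labeled and $S$ unlabeled examples, using a semi-supervised device from least squares [3]. For bounded outputs and polynomially large $h$, they obtained the minimax rate when:

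$$m<\min\Big\{(N+S)^{\frac12}N^{-\frac{\beta+1}{4r+2\beta}},\ (N+S)^{\frac13}N^{-\frac{2-2r-\beta}{6r+3\beta}}\Big\}\Big/\log^6N.\tag{2}$$

Here $r$ and $\beta$ are the regularity and capacity exponents recalled below. Enough unlabeled data therefore remove the restriction on $m$. Related results for regularized MEE appear in Reference [4]. Least squares is already rate-optimal for bounded outputs, so we ask whether the gain survives for noise that calls for a robust method.

This paper makes three contributions, all for symmetric noise whose law may depend on the input. First, if only a moment of order $\alpha<2$ is bounded and $r\ge\frac12$, we prove a limit on $m$ that holds for every choice of local estimators and every $S$. Second, for $\frac12\le r\le1$ and a small outlier probability, we show that supervised MEE reaches this limit up to a logarithm. Third, in the same range and with no moment condition, we determine the best error exponent beyond the limit. That exponent does not depend on $S$ either.

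Table 1 lists the main notation.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $N=mn$ | number of labels, held by $m$ machines with $n$ each |
| $D_l$ | labeled sample of machine $l$ |
| $f_g$ | the function $(x,x')\mapsto g(x)-g(x')$ |
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | norm and inner product of $L^2(\rho_{\mathcal X})$ |
| $\Vert\cdot\Vert_{L^2}$ | norm of $L^2=L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$ |
| $\mathfrak R_\alpha(N,m)$ | best worst-case risk of an averaging scheme |

## 2. Algorithms and Main Results

A *design* consists of a compact metric space $\mathcal X$, a Borel probability measure $\rho_{\mathcal X}$ on it, and a Mercer kernel $K$ on $\mathcal X^2$ with $K(w,w)\le1$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space and $L_K$ the integral operator. Put $\mathcal N_w(\lambda)=\langle K_w,(L_K+\lambda I)^{-1}K_w\rangle_K$. Its mean over $w\sim\rho_{\mathcal X}\times\rho_{\mathcal X}$ is the effective dimension $\mathcal N(\lambda)$. We assume that, for some $C_0\ge1$ and $0<\beta\le\mu\le1$:

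$$\mathcal N(\lambda)\le C_0\lambda^{-\beta},\qquad \sup_w\mathcal N_w(\lambda)\le C_0\lambda^{-\mu},\qquad\lambda>0.\tag{3}$$

**Remark 1.** *The second inequality always holds with $\mu=1$, which is the setting of Reference [2]. The kernel in the simulation of that paper has $\beta=\mu=\frac12$; see Section 4.*

For $r\ge\frac12$, let $\mathcal G_r$ be the set of functions $g$ with $|g|\le1$ such that $f_g=L_K^ru$ for some $\|u\|_{L^2}\le1$. This set is convex and symmetric. For $0\le\alpha\le2$, let $\mathcal P_\alpha$ consist of the distributions $\rho$ with marginal $\rho_{\mathcal X}$ for which $y=g_\rho(x)+\varepsilon$, $g_\rho\in\mathcal G_r$, and:

$$\varepsilon\text{ is symmetric given }x,\qquad \Pr(|\varepsilon|>3\mid x)\le\tfrac1{10},\qquad \mathbb E(|\varepsilon|^\alpha\mid x)\le2.\tag{4}$$

The last condition is void when $\alpha=0$.

Let $D_1,\dots,D_m$ be independent samples of size $n$ from $\rho$. An *averaging scheme* is an estimator of the form:

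$$\bar f=\frac1m\sum_{l=1}^mA_l(D_l,\omega).\tag{5}$$

The $A_l$ are arbitrary measurable maps into $L^2$. They may depend on the design, including $\rho_{\mathcal X}$, and on all parameters. The variable $\omega$ is independent of the labeled data, and its law depends on $\rho$ only through $\rho_{\mathcal X}$. It may contain shared randomness and any amount of unlabeled data, visible to all machines. The algorithms of References [2,4] have this form. Define:

$$\mathfrak R_\alpha(N,m)=\inf_{\bar f}\sup_{\rho\in\mathcal P_\alpha}\mathbb E\|\bar f-f_\rho\|_{L^2}^2,\qquad R_*=N^{-\frac{2r}{2r+\beta}},\qquad m_*=N^{1-\frac{\mu}{2r+\beta}},$$

where the infimum is over averaging schemes. The quantity $R_*$ is the usual minimax rate for pooled data [5].

**Theorem 1. (Main Result)** *Let $0\le\alpha<2$, $r\ge\frac12$ and $0<\beta\le\mu\le1$. There are $c,C>0$, depending only on these parameters, such that whenever $m\ge Cm_*$, some design satisfying Equation (3) with $C_0=6$ has:*

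$$\mathfrak R_\alpha(N,m)\ge c\,(m/m_*)^{\frac{2-\alpha}{18}}R_*.$$

*For $\beta=\mu=\frac12$, the fixed design of Section 4 works for all such $N$ and $m$.*

Without a moment condition, the loss can be quantified more precisely.

**Theorem 2.** *Let $r\ge\frac12$ and $0<\beta\le\mu\le1$. There is $C=C(r,\beta,\mu)$ such that, for all $N=mn\ge2$, some design satisfying Equation (3) with $C_0=6$ has:*

$$\mathfrak R_0(N,m)\ge n^{-2r/\mu}e^{-C\sqrt{\log N}}.$$

*For $\beta=\mu=\frac12$, the fixed design of Section 4 again works.*

For the converse, machine $l$ forms the criterion in Equation (1) from $D_l$ and computes a measurably chosen minimizer:

$$f_{D_l}\in\arg\min\Big\{\mathcal R(f)+\frac\lambda2\|f\|_K^2:\ f\in\mathcal H_K,\ \max_{j\ne k}|f(x_j,x_k)|\le4\Big\}.\tag{6}$$

This rule uses neither unlabeled data nor $\rho_{\mathcal X}$.

**Theorem 3.** *Assume Equation (3), let $\frac12\le r\le1$, and fix $h\ge110$. There are $C,C'$, depending only on $h$ and $C_0$, with the following property. If $N\ge2$, $n\ge C'\log N$ and $\lambda=\max\{N^{-1/(2r+\beta)},(C'\log N/n)^{1/\mu}\}$, then:*

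$$\sup_{\rho\in\mathcal P_0}\mathbb E\Big\|\frac1m\sum_{l=1}^mf_{D_l}-f_\rho\Big\|_{L^2}^2\le C\Big\{R_*+\Big(\frac{C'\log N}n\Big)^{2r/\mu}\Big\}.$$

When $n<C'\log N$, the zero estimator satisfies the same bound.

**Corollary 1.** *Let $\frac12\le r\le1$. The following statements hold for the worst case over designs satisfying Equation (3) with $C_0=6$, and also for the fixed design of Section 4.*

1. *If $0\le\alpha<2$, then $\mathfrak R_\alpha(N,m)=O(R_*)$ requires $m=O(m_*)$. The rate is attained without unlabeled data when $m=O(m_*/\log N)$.*
2. *If $\alpha=2$, then $\mathfrak R_2(N,m)=O(R_*)$ for every $m\le N$.*
3. *If $\alpha=0$ and $m\ge m_*$, then $\mathfrak R_0(N,m)=n^{-2r/\mu}N^{o(1)}$. This exponent is attained without unlabeled data.*

**Remark 2.** *The confidence bound of Reference [2] integrates to a bound on the mean squared error. Theorem 1 therefore shows that its assumption of bounded outputs cannot be weakened to Equation (4) for any $\alpha<2$. Changing the window, the scaling parameter, the stopping time or the treatment of unlabeled points does not help. In the setting of Corollary 1, unlabeled data can multiply the admissible number of machines by at most $O(\log N)$ when $\alpha<2$.*

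**Remark 3.** *The closest lower bounds known to us fix the local estimator, such as a smoothing spline, kernel ridge regression or empirical risk minimization [6–8], or restrict the number of transmitted bits [9]. Theorems 1 and 2 do neither.*

**Remark 4.** *For $\mu=1$, Theorem 3 allows $N^{(2r+\beta-1)/(2r+\beta)}/\log N$ machines. With $S=0$, Equation (2) gives the exponent $(r-\frac12)/(2r+\beta)$. A recent analysis of pointwise robust gradient descent gives $(2r+\frac\beta2-1)/(2r+\beta)$ for $\frac12<r\le1$ [10]. Both results assume bounded outputs and a polynomially growing scale, although they do not need symmetry. Our exponent agrees with the one obtained by Lin and Cevher [11] for least squares under finite variance.*

## 3. Proof of Main Results

We use Tukey's contaminated Gaussian noise [12] with an input-dependent outlier rate $\delta(x)$. The idea is as follows. To keep its variance small, a local rule must nearly ignore outliers, so it responds to $(1-\delta)g$ instead of $g$. If $g$ is constant on a small cell and $\delta$ oscillates there, this product looks like an oscillating signal. Unlabeled data say nothing about $\delta$, and a machine rarely has two labels in the cell.

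The argument is a change-of-measure bound between bias and variance, in the tradition of Reference [13], combined with Hoeffding's expansion [14]. The polynomial argument for Theorem 2 is inspired by those used in functional estimation [15]. In this section, constants depend only on $\alpha,r,\beta,\mu$.

### 3.1. Test Functions on Two Scales

**Lemma 1.** *There is $c_1\in(0,1)$ such that, for $0<p\le1$ and $0<\tau\le c_1p^{1/\mu}$, some design satisfying Equation (3) with $C_0=6$ has the following property. There are $M\ge c_1\tau^{-\beta}$ orthonormal mean-zero functions $\phi_j$, functions $b_j$, and sets $I_j$ of measure $p$, such that:*

1. *$\phi_j$ and $b_j$ vanish outside $I_j$, $|b_j|\le1$, $b_j\phi_j=\phi_j$ and $c_1\sqrt p\,|\phi_j|\le1$;*
2. *$c_1\tau^r\phi_j\in\mathcal G_r$ and $c_1p^{r/\mu-1/2}b_j\in\mathcal G_r$.*

**Proof.** Let $J=\lfloor p^{-\beta/\mu}\rfloor$, and let $q$ be the largest power of two not exceeding $(p^{1/\mu}/\tau)^\beta$. If $c_1\le2^{-1/\beta}$, then $q\ge2$. Also $Jp\le1$ and $q\le p\tau^{-\mu}$.

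Take $J$ disjoint cells, each with $2q$ points of mass $p/(2q)$, and put any remaining mass on one extra point. For a cell $I$, let $b_I$ equal $1$ on half of its points, $-1$ on the other half, and $0$ elsewhere. On the first half, place the $q-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $q$, multiplied by $\sqrt{2/p}$. These are the $\phi_j$, with $I_j=I$ and $b_j=b_I$. Their number $M=J(q-1)$ lies between $\tau^{-\beta}/8$ and $\tau^{-\beta}$.

The functions $E_I=f_{b_I}/\sqrt{2p}$ and $\Phi_j=f_{\phi_j}/\sqrt2$ are orthonormal in $L^2$. Define:

$$K=\frac{p^{1/\mu}}6\sum_IE_I\otimes E_I+\frac\tau6\sum_j\Phi_j\otimes\Phi_j.$$

Pointwise, $\sum_IE_I^2\le2/p$ and $\sum_j\Phi_j^2\le4q/p\le4\tau^{-\mu}$. Hence $K(w,w)\le1$. Since $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^s$ for $0\le s\le1$, we also have:

$$\mathcal N_w(\lambda)\le6\lambda^{-\mu},\qquad\mathcal N(\lambda)\le(Jp^{\beta/\mu}+M\tau^\beta)\lambda^{-\beta}\le2\lambda^{-\beta}.$$

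Finally, $\|L_K^{-r}f_{\phi_j}\|_{L^2}=\sqrt2\,6^r\tau^{-r}$ and $\|L_K^{-r}f_{b_j}\|_{L^2}=\sqrt2\,6^rp^{1/2-r/\mu}$. Both properties follow for small $c_1$. The sup-norm condition in $\mathcal G_r$ holds because $\tau^r\le p^{r/\mu}\le\sqrt p$. □

### 3.2. The Expectation of an Average

Fix a distribution $P_0$ of one example, and write $\|\cdot\|_0$ for the norm of $L^2(P_0)$.

**Lemma 2.** *Let $Y=\frac1m\sum_lZ_l(D_l)$ be real-valued and square integrable under $P_0$, and put $\nu=N\operatorname{Var}_{P_0}Y$. There are linear functionals $T_k$ on the tensor powers of the mean-zero subspace of $L^2(P_0)$, with $\|T_1\|\le\sqrt\nu$ and $T_k=0$ for $k>n$, such that:*

$$\mathbb E_PY=\mathbb E_{P_0}Y+\sum_{k\ge1}T_k(u^{\otimes k})\qquad\text{whenever }u=\frac{dP}{dP_0}-1\in L^2(P_0).$$

*If $u,u'$ have mean zero, $\|u\|_0,\|u'\|_0\le\chi$ and $n\chi^2\le\frac14$, then for every $k\ge0$:*

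$$\Big|\sum_{i>k}T_i(u^{\otimes i}-u'^{\otimes i})\Big|\le3\sqrt\nu\,\|u-u'\|_0\,(\sqrt n\chi)^k.\tag{7}$$

**Proof.** By independence, each $Z_l(D_l)$ is square integrable under $P_0$. The statistic $Z=\frac1m\sum_lZ_l(D_1)$ has the same expectation as $Y$ under every such $P$. Its variance $V$ under $P_0$ satisfies $V\le\frac1m\sum_l\operatorname{Var}_{P_0}Z_l=\nu/n$.

Write $D_1=(z_1,\dots,z_n)$ and set:

$$T_k(F)=\mathbb E_{P_0}\Big[Z\sum_{i_1<\dots<i_k}F(z_{i_1},\dots,z_{i_k})\Big].$$

Expanding the likelihood ratio $\prod_i(1+u(z_i))$ gives the identity. The terms of the inner sum are centered and orthogonal, so $\|T_k\|^2\le\binom nkV\le\nu n^{k-1}/k!$. Equation (7) follows from $\|u^{\otimes i}-u'^{\otimes i}\|\le i\chi^{i-1}\|u-u'\|_0$, the bound $i/\sqrt{i!}\le\sqrt2$, and a geometric sum. □

Now fix $B\ge1$ and $0<\delta_0\le\frac1{24}$. For functions $g$ and $\delta:\mathcal X\to[0,1]$, let $P_{g,\delta}$ be the law given by:

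$$x\sim\rho_{\mathcal X},\qquad y\mid x\sim(1-\delta(x))\,\mathrm N(g(x),1)+\delta(x)\,\mathrm N(g(x),B^2).$$

Take $P_0=P_{0,\delta_0}$. Let $\gamma_\sigma$ be the density of $\mathrm N(0,\sigma^2)$, and put $\gamma=(1-\delta_0)\gamma_1+\delta_0\gamma_B$. Define:

$$u_{g,\delta}=\frac{dP_{g,\delta}}{dP_0}-1,\qquad v_{g,\delta}=\frac{u_{g,\delta}-u_{-g,\delta}}2,\qquad\zeta(y)=\frac{y\gamma_1(y)}{\gamma(y)}.$$

For $Y$ as in Lemma 2, put:

$$H(g,\delta)=\tfrac12\big(\mathbb E_{P_{g,\delta}}Y-\mathbb E_{P_{-g,\delta}}Y\big),\qquad\Lambda(g)=T_1\big(g(x)\zeta(y)\big).$$

The functional $\Lambda$ is linear.

**Lemma 3.** *Suppose that $g$ and $\delta-\delta_0$ vanish outside a set of measure $p$, and that $|g|\le\theta\le1$. The following statements hold with an absolute constant $C_1$.*

1. *We have $\|u_{g,\delta}\|_0^2\le C_1p/\delta_0$. If $\delta=1$ wherever $g\ne0$, then $\|v_{g,\delta}\|_0\le C_1/(B\sqrt{\delta_0})$.*
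2. *If $\delta\le2\delta_0$ and $np\le1/C_1$, then:*

$$\big|H(g,\delta)-\Lambda((1-\delta)g)\big|\le C_1\sqrt\nu\,\|g\|\Big(\theta^2+\frac{\sqrt{\delta_0}}B+\sqrt{np(\theta^2+\delta_0)}\Big).\tag{8}$$

**Proof.** We use $\gamma\ge(1-\delta_0)\gamma_1$, $\gamma\ge\delta_0\gamma_B$, and the identity:

$$\int\frac{\gamma_\sigma(y-a)\gamma_\sigma(y-a')}{\gamma_\sigma(y)}\,dy=e^{aa'/\sigma^2}.$$

At a fixed input:

$$\gamma u_{g,\delta}=(1-\delta)\big(\gamma_1(\cdot-g)-\gamma_1\big)+\delta\big(\gamma_B(\cdot-g)-\gamma_B\big)+(\delta-\delta_0)(\gamma_B-\gamma_1).$$

Therefore:

$$\int u_{g,\delta}^2\,\gamma\,dy\le3\Big[\frac{e^{g^2}-1}{1-\delta_0}+\frac{\delta^2(e^{g^2/B^2}-1)}{\delta_0}+\frac{2(\delta-\delta_0)^2}{\delta_0}\Big].$$

Integrating over $x$ gives $\|u_{g,\delta}\|_0^2\le Cp/\delta_0$ in general, and $\|u_{g,\delta}\|_0^2\le Cp(\theta^2+\delta_0)$ when $\delta\le2\delta_0$.

Next, $\gamma v_{g,\delta}=(1-\delta)o_1+\delta o_B$, where $o_\sigma=\frac12(\gamma_\sigma(\cdot-g)-\gamma_\sigma(\cdot+g))$. The Gaussian identity and $\int y\,o_1\,dy=g$ yield:

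$$\int\frac{o_B^2}{\gamma_B}\,dy=\sinh\frac{g^2}{B^2}\le\frac{2g^2}{B^2},\qquad\int\frac{(o_1-gy\gamma_1)^2}{\gamma_1}\,dy=\sinh(g^2)-g^2\le g^6.$$

The first estimate completes part 1. When $\delta\le2\delta_0$, the two estimates give:

$$\|v_{g,\delta}-(1-\delta)g\zeta\|_0\le C\|g\|\big(\theta^2+\sqrt{\delta_0}/B\big),\qquad\|v_{g,\delta}\|_0\le C\|g\|.$$

Equation (7) with $k=1$ bounds $|H(g,\delta)-T_1(v_{g,\delta})|$ by $C\sqrt\nu\|g\|\sqrt{np(\theta^2+\delta_0)}$. Since $\|T_1\|\le\sqrt\nu$, Equation (8) follows. □

We apply these lemmas to the coordinates $Y_j=\frac12\langle\bar f,f_{\phi_j}\rangle_{L^2}$ of an averaging scheme. For fixed $\omega$, each $Y_j$ has the form required in Lemma 2. By Bessel's inequality:

$$\sum_j\big(Y_j-\langle g,\phi_j\rangle\big)^2\le\tfrac12\|\bar f-f_g\|_{L^2}^2.\tag{9}$$

**Proof of Theorem 1.** Let $C_3$ be a large constant, and let $C_4$ be sufficiently large in terms of $C_3$. Assume $m\ge C_4m_*$ and set:

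$$t=\Big(\frac m{C_4m_*}\Big)^{\frac{2-\alpha}{18}}\ge1,\qquad R=tR_*,\qquad a=8\sqrt R,\qquad\tau=(a/c_1)^{1/r},$$

$$B=(C_3t^2)^{\frac1{2-\alpha}},\qquad\delta_0=\frac{B^{-\alpha}}{24},\qquad p=\frac1{nB^2},\qquad\theta=\frac{c_1p^{r/\mu-1/2}}B\le\frac1B.$$

We first check that:

$$a\le c_1\delta_0\theta\sqrt p.\tag{10}$$

Since $\sqrt{R_*}=(N/m_*)^{-r/\mu}$, this is equivalent to $(m/m_*)^{r/\mu}\ge192c_1^{-2}\sqrt t\,B^{1+\alpha+2r/\mu}$. As $\mu/r\le2$, it suffices that $m/m_*\ge(192c_1^{-2})^2tB^8$. The right side is at most a constant times $t^{18/(2-\alpha)}$, so Equation (10) holds for large $C_4$.

Equation (10) implies $\tau^r\le p^{r/\mu}/B$. Since $B\ge\sqrt{C_3}$, Lemma 1 applies for large $C_3$, and we take its design. Equation (10) also gives $|a\phi_j|\le\theta$.

For each $j$, consider the three pairs:

$$(g,\delta)=(a\phi_j,\ \delta_0),\qquad(g,\delta)=\big(\theta b_j,\ \delta_0(1\pm c_1\sqrt p\,\phi_j)\big).\tag{11}$$

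In each case $0\le\delta\le B^{-\alpha}/12$. Hence $\Pr(|\varepsilon|>3\mid x)\le0.003+\frac1{12}<\frac1{10}$ and $\mathbb E(|\varepsilon|^\alpha\mid x)\le1+\delta B^\alpha\le2$. Thus $P_0$ and the six laws $P_{\pm g,\delta}$ belong to $\mathcal P_\alpha$.

Suppose that some scheme has worst-case risk at most $R$. Let $W_j(\omega)$ be $M\,\mathbb E_{P_0}(Y_j^2\mid\omega)$ plus the sum of the conditional mean squared errors of $Y_j$ under these six laws. The law of $\omega$ is the same in all cases. By Equation (9), the average of $W_j(\omega)$ over $j$ and $\omega$ is at most $7R/2$.

Fix $j$ and $\omega$ with $W_j(\omega)\le4R$, and drop the index $j$. For each pair in Equation (11), we then have $|H(g,\delta)-\langle g,\phi\rangle|\le2\sqrt R$. Moreover:

$$\nu\le\frac{4NR}M\le C_2NR^{1+\frac\beta{2r}}=C_2t^{1+\frac\beta{2r}}\le C_2t^2,$$

where $C_2$ does not depend on $C_3$ or $C_4$.

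Since $\theta^2\le np=B^{-2}\le24\delta_0$, the bracket in Equation (8) is at most:

$$\frac{11\sqrt{\delta_0}}B=11\delta_0\sqrt{\frac{24}{C_3t^2}}.$$

For large $C_3$, Lemma 3 therefore gives, for all three pairs:

$$\big|\Lambda((1-\delta)g)-\langle g,\phi\rangle\big|\le2\sqrt R+\frac{c_1\delta_0}8\|g\|.\tag{12}$$

For the first pair, dividing by $a$ gives $|(1-\delta_0)\Lambda(\phi)-1|\le\frac12$. Hence $\Lambda(\phi)\ge\frac12$.

For the other two pairs, $\langle b,\phi\rangle=\int\phi\,d\rho_{\mathcal X}=0$, $\|g\|\le\theta\sqrt p$, and:

$$(1-\delta)g=(1-\delta_0)\theta b\mp c_1\delta_0\theta\sqrt p\,\phi.$$

Subtracting the two instances of Equation (12), we obtain:

$$2c_1\delta_0\theta\sqrt p\,\Lambda(\phi)\le4\sqrt R+\tfrac14c_1\delta_0\theta\sqrt p.$$

Thus $c_1\delta_0\theta\sqrt p\le\frac{16}3\sqrt R<a$, which contradicts Equation (10). Hence $\mathfrak R_\alpha(N,m)\ge tR_*$. □

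**Proof of Theorem 2.** For a large absolute constant $A$, set:

$$k=\lceil\sqrt{\log N}\,\rceil,\qquad p=e^{-2Ak}/n,\qquad\tau=c_1p^{1/\mu},\qquad\delta_0=\tfrac1{24},\qquad B=A\sqrt N.$$

Take the design of Lemma 1, and let $g=a\phi_1$ with $a=c_1\tau^r$. For $z\in[0,1]$, let $\delta^z$ equal $z$ on $I_1$ and $\delta_0$ elsewhere. At the nodes $z_i=i/(12k)$, $0\le i\le k$, the laws $P_{\pm g,\delta^{z_i}}$ belong to $\mathcal P_0$.

Consider a scheme with finite worst-case risk $R$. By Equation (9), we can fix $\omega$ so that the conditional mean squared errors of $Y_1$ under $P_0$ and these $2k+2$ laws sum to at most $4kR$. With $F(z)=H(g,\delta^z)$, this gives:

$$\nu\le4kNR,\qquad|F(z_i)-a|\le2\sqrt{kR}.$$

The functions $u_{\pm g,\delta^z}$ are affine in $z$. By Lemma 3, they satisfy $n\|u_{\pm g,\delta^z}\|_0^2\le e^{-Ak}$ for large $A$. Keeping only $T_1,\dots,T_k$ in the expansion of $F$ therefore yields a polynomial $F_k$ of degree at most $k$. Equation (7) gives:

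$$\sup_{0\le z\le1}|F(z)-F_k(z)|\le6\sqrt{kNR}\,e^{-Ak^2/2}\le6\sqrt{kR}.$$

Applied to the whole expansion, Equation (7) and Lemma 3 also give $|F(1)|\le3\sqrt\nu\,\|v_{g,\delta^1}\|_0\le\sqrt{kR}$ for large $A$. Consequently $|F_k(z_i)-a|\le8\sqrt{kR}$ for all $i$, while $|F_k(1)|\le7\sqrt{kR}$.

At $z=1$, the absolute values of the Lagrange basis polynomials for these nodes sum to at most:

$$\sum_{i=0}^k\frac{(12k)^k}{i!\,(k-i)!}\le(24e)^k.$$

Interpolating $F_k-a$ gives $a\le\big(7+8(24e)^k\big)\sqrt{kR}$. Since $a=c_1^{1+r}(e^{-2Ak}/n)^{r/\mu}$, the theorem follows. □

The proof of Theorem 3 is given in Appendix A.

**Proof of Corollary 1.** Parts 1 and 3 follow from Theorems 1–3, because $\mathcal P_\alpha\subset\mathcal P_0$ and $R_*=(N/m_*)^{-2r/\mu}$.

Part 2 is the standard computation for a known input distribution. Give each labeled example $(x,y)$ an independent partner $x'\sim\rho_{\mathcal X}$, and average the $N$ functions:

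$$y\,(L_K+\lambda I)^{-1}\big(K_{(x,x')}-K_{(x',x)}\big).$$

This is an averaging scheme for every $m$. Each term has mean $(L_K+\lambda I)^{-1}L_Kf_\rho$, which is within $\lambda^r$ of $f_\rho$. Since $\mathbb E(y^2\mid x)\le3$, its second moment in $L^2$ is at most $12\mathcal N(\lambda)$. Take $\lambda=N^{-1/(2r+\beta)}$. □

## 4. Example and Conclusions

Let $\rho_{\mathcal X}$ be uniform on $[0,1]$, and let $K_1(x,x')=1+\min\{x,x'\}$. The simulation in Reference [2] uses the kernel:

$$K((x,u),(x',u'))=K_1(x,x')+K_1(u,u')-K_1(x,u')-K_1(u,x').$$

We show that this single design satisfies Lemma 1 with $\beta=\mu=\frac12$ for all admissible $p$ and $\tau$. This proves the last assertions of Theorems 1 and 2.

The kernel equals $\int_0^1(1_{t<x}-1_{t<u})(1_{t<x'}-1_{t<u'})\,dt$. Parseval's identity in the sine basis gives:

$$K=\sum_{k\ge1}\frac2{k^2\pi^2}E_k\otimes E_k,\qquad E_k(x,u)=\cos k\pi x-\cos k\pi u.$$

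The $E_k$ are orthonormal and bounded by $2$, and $K((x,u),(x,u))=|x-u|\le1$. Hence $\mathcal N(\lambda)\le\lambda^{-1/2}$ and $\mathcal N_w(\lambda)\le4\lambda^{-1/2}$. Let $s=\lceil r\rceil$. For smooth $g$ with compact support in $(0,1)$, integration by parts and Hölder's inequality give:

$$\|L_K^{-r}f_g\|_{L^2}\le\sqrt2\,\|g\|^{1-r/s}\|g^{(2s)}\|^{r/s}.\tag{13}$$

Choose $J$ and $q$ as in Lemma 1, and take $J$ disjoint intervals of length $p$. On each, let $b$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in the interior and equal to $1$ on the middle half.

Divide the middle half into $q$ equal parts. Inside each part, place a rescaled copy of a fixed nonzero smooth bump of integral zero. Combine these copies with the signs of a nonconstant Hadamard row, and normalize. The resulting functions $\phi_j$ are orthonormal, have mean zero, and satisfy $|\phi_j|\le C/\sqrt p$. Moreover:

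$$\|\phi_j^{(2s)}\|\le C(q/p)^{2s}\le C\tau^{-s},\qquad\|b^{(2s)}\|\le Cp^{1/2-2s}.$$

Together with Equation (13), these estimates give both properties in Lemma 1.

For this kernel, with $\frac12\le r\le1$ and any $\alpha<2$, the critical number of machines is thus $N^{4r/(4r+1)}$ up to a logarithm, however many unlabeled points are supplied. For $\alpha=2$ and a known input distribution, it is $N$.

In conclusion, for input-dependent symmetric noise and $\frac12\le r\le1$, a bounded variance is the exact moment condition under which knowledge of the input distribution gives a polynomial gain in the number of machines. We have not closed the logarithmic gap or optimized the exponent $(2-\alpha)/18$. The upper bound concerns the regularized estimator in Equation (6), and we do not prove it for early-stopped gradient descent. The lower bounds do not cover $r<\frac12$, nonlinear aggregation, or several rounds of communication.

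## Appendix A. Proof of Theorem 3

We use two known results. The first is Theorem 7.7.1 of Reference [16], extended to operators as in Reference [17]. The second follows from Theorems 3.1 and 5.3 of Reference [18].

**Lemma A1.** *Let $X_i$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$:*

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

**Lemma A2.** *Let $s$ be uniform on $\{-1,1\}^n$, and let $s^i$ be $s$ with coordinate $i$ reversed. For a Hilbert-space-valued function $Z$:*

$$\mathbb E\|Z-\mathbb EZ\|^2\le\tfrac14\sum_i\mathbb E\|Z(s^i)-Z(s)\|^2.$$

*If $Z$ is real and $\sum_i(Z(s^i)-Z(s))^2\le v$ for all $s$, then $\Pr(|Z-\mathbb EZ|>t)\le2e^{-t^2/v}$.*

The proof combines the classical unbiasedness of equivariant estimators under symmetric noise with a one-observation perturbation argument, in the spirit of Reference [19].

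**Proof of Theorem 3.** Consider one machine. Write $w_{jk}=(x_j,x_k)$, $K_{jk}=K_{w_{jk}}$ and $\xi_{jk}=\varepsilon_j-\varepsilon_k$. Let $\operatorname{av}$ denote the average over ordered pairs $j\ne k$. Let $\operatorname{av}_i$ denote the average over the $2(n-1)$ pairs containing $i$, so that $\sum_i\operatorname{av}_i=n\operatorname{av}$. Put:

$$\|e\|_\lambda^2=\|e\|_{L^2}^2+\lambda\|e\|_K^2,\qquad\kappa=C_0\lambda^{-\mu}\ge1.$$

Then $|e(w)|\le\sqrt{\mathcal N_w(\lambda)}\,\|e\|_\lambda\le\sqrt\kappa\,\|e\|_\lambda$. We have $N^{-1}\le\lambda\le1$ and $n/\kappa\ge(C'/C_0)\log N$, where $C'$ will be taken large.

Identify $f_\rho$ with its representative $L_K^{r-1/2}u\in\mathcal H_K$, where $\|u\|_K\le1$. Then $|f_\rho|\le1$, and almost surely $y_j-y_k=f_\rho(w_{jk})+\xi_{jk}$.

*Step 1: A modified criterion.* The derivative $\psi(t)=\Psi'(t)=te^{-t^2/h^2}$ satisfies:

$$|\psi|\le h/2,\qquad-\tfrac12\le\psi'\le1,\qquad|\psi''|\le2/h,$$

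and $\psi'\ge0.9$ on $[-h/10,h/10]$. Let $\tilde\psi$ agree with $\psi$ on this interval and continue along its tangent lines outside it.

Call a pair *clean* if $|\varepsilon_j|,|\varepsilon_k|\le3$. Put $(\psi_{jk},a_{jk})=(\tilde\psi,0.9)$ for clean pairs and $(\psi_{jk},a_{jk})=(\psi,-0.5)$ for the others. In both cases $\psi_{jk}'\ge a_{jk}$.

Let $\tilde{\mathcal R}$ be the criterion in Equation (1) with the loss of each pair replaced by $t\mapsto\int_0^t\psi_{jk}$. On the constraint set of Equation (6), the residual of a clean pair has absolute value at most $4+1+6\le h/10$. Hence $\tilde{\mathcal R}=\mathcal R$ on that set.

*Step 2: Convexity.* Let $\Omega$ be the event that, for all $e\in\mathcal H_K$:

$$\operatorname{av}a_{jk}e(w_{jk})^2+\lambda\|e\|_K^2\ge\tfrac12\|e\|_\lambda^2,\qquad\operatorname{av}e(w_{jk})^2\le2\|e\|_\lambda^2.\tag{A1}$$

We claim that $\Pr(\Omega^c)\le N^{-3}$. Given the inputs, the mean of $a_{jk}$ is at least $0.81\cdot0.9-0.19\cdot0.5>0.6$. Put $G_{jk}=(L_K+\lambda I)^{-1/2}K_{jk}$. It suffices to show that each of $\operatorname{av}a_{jk}G_{jk}\otimes G_{jk}$ and $\operatorname{av}G_{jk}\otimes G_{jk}$ is within $\frac1{10}$ of its mean in operator norm.

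Let $U$ be either centered operator. It is the average, over permutations of the sample, of an average $W$ over $n'=\lfloor n/2\rfloor$ disjoint pairs. Apply Lemma A1 to $n'W$ with $b=2\kappa$ and:

$$V=n'\kappa\big(L_K(L_K+\lambda I)^{-1}+\Pi\big),$$

where $\Pi$ is a rank-one projection. Since $n'\kappa\le\|V\|\le2n'\kappa$ and $\operatorname{Tr}V\le2n'\kappa^2$, we get $\Pr(\|W\|>\frac1{20})\le16\kappa e^{-cn/\kappa}$. By Jensen's inequality and $\|W\|\le2\kappa$:

$$\Pr\big(\|U\|>\tfrac1{10}\big)\le20\,\mathbb E\big(\|W\|-\tfrac1{20}\big)_+\le640\kappa^2e^{-cn/\kappa}.$$

For large $C'$ we have $\kappa\le N$, and the claim follows.

*Step 3: Bias.* The event $\Omega$ depends only on $(x_i,|\varepsilon_i|)_{i\le n}$. In Steps 3–5 we condition on these variables and assume $\Omega$. By symmetry, we may write $\varepsilon_i=s_i|\varepsilon_i|$ with independent uniform signs. Define:

$$\Gamma_s(e)=\operatorname{av}\psi_{jk}\big(e(w_{jk})-\xi_{jk}\big)K_{jk}+\lambda e.$$

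By Equation (A1), for every $s$ this is the gradient of a strongly convex function, and:

$$\langle\Gamma_s(e)-\Gamma_s(e'),e-e'\rangle_K\ge\tfrac12\|e-e'\|_\lambda^2.\tag{A2}$$

Let $e_s$ be its unique zero. Each $\psi_{jk}$ is odd, so $e_{-s}=-e_s$ and $e_s$ has conditional mean zero.

The unique unconstrained minimizer $\tilde f$ of $\tilde{\mathcal R}(f)+\frac\lambda2\|f\|_K^2$ satisfies $\Gamma_s(\tilde f-f_\rho)=-\lambda f_\rho$. Since $\frac12\le r\le1$, Equation (A2) gives:

$$\|\tilde f-f_\rho-e_s\|_\lambda\le2\lambda\|(L_K+\lambda I)^{-1/2}f_\rho\|_K\le2\lambda^r.\tag{A3}$$

*Step 4: Variance.* Put $\Delta_i=e_{s^i}-e_s$ and $F_i=\Gamma_s(e_{s^i})=\Gamma_s(e_{s^i})-\Gamma_{s^i}(e_{s^i})$. Reversing $s_i$ affects only the pairs containing $i$. It changes the value of $\psi_{jk}$ by at most $6$ for a clean pair, and by at most $h$ otherwise. Thus:

$$|\langle F_i,e\rangle_K|\le\frac{2h}n\operatorname{av}_i|e(w_{jk})|,\qquad e\in\mathcal H_K.\tag{A4}$$

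Together with Equation (A2), this gives:

$$\|\Delta_i\|_\lambda^2\le\frac{16h^2}{n^2}\operatorname{av}_i\mathcal N_{w_{jk}}(\lambda)\le\frac{16h^2\kappa}{n^2}.\tag{A5}$$

Applying Lemma A2 and then removing the conditioning, we obtain:

$$\mathbb E\big[1_\Omega\|e_s\|_{L^2}^2\big]\le4h^2\mathcal N(\lambda)/n.\tag{A6}$$

*Step 5: Pointwise control.* Fix $s$, and let $Q=\sup_w\sum_i\Delta_i(w)^2$, which is finite. Let $\Sigma$ be the derivative of $\Gamma_s$ at $e_s$. For a fixed $w$, put $v=\Sigma^{-1}K_w$. Equation (A1) gives $\|v\|_\lambda^2\le4\kappa$ and $\operatorname{av}v(w_{jk})^2\le8\kappa$.

Each $\psi_{jk}'$ is $(2/h)$-Lipschitz. Taylor expansion of $F_i=\Gamma_s(e_s+\Delta_i)-\Gamma_s(e_s)$ therefore yields:

$$|\Delta_i(w)|=|\langle v,\Sigma\Delta_i\rangle_K|\le|\langle v,F_i\rangle_K|+h^{-1}\operatorname{av}\big[|v(w_{jk})|\,\Delta_i(w_{jk})^2\big].$$

By Equation (A4), the squares of the first terms sum over $i$ to at most $32h^2\kappa/n$. By the Cauchy–Schwarz inequality and Equations (A1) and (A5), the squares of the second terms sum to at most:

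$$h^{-2}\max_i\operatorname{av}\big[\Delta_i(w_{jk})^2\big]\cdot\operatorname{av}\Big[v(w_{jk})^2\sum_i\Delta_i(w_{jk})^2\Big]\le\frac{256\kappa^2}{n^2}\,Q.$$

Taking the supremum over $w$ gives $\sqrt Q\le h\sqrt{32\kappa/n}+(16\kappa/n)\sqrt Q$. For $n\ge32\kappa$, it follows that $Q\le128h^2\kappa/n$ for every $s$.

Lemma A2 now shows that $\max_{j\ne k}|e_s(w_{jk})|\le1$, except with conditional probability at most $2n^2e^{-n/(128h^2\kappa)}\le N^{-3}$. When this bound holds, Equation (A3) gives $|\tilde f(w_{jk})|\le1+1+2\lambda^{r-1/2}\le4$. Then $\tilde f$ is feasible in Equation (6), and Step 1 implies $f_{D_l}=\tilde f$.

*Step 6: Averaging.* On each machine, write:

$$f_{D_l}-f_\rho=1_\Omega e_s+1_\Omega(\tilde f-f_\rho-e_s)+\eta_l.$$

The remainder $\eta_l$ vanishes except with probability at most $2N^{-3}$. Comparison with $f=0$ shows that $f_{D_l}$, and $\tilde f$ on $\Omega$, have $K$-norm at most $h/\sqrt\lambda$. Hence $\|\eta_l\|_{L^2}\le2h/\sqrt\lambda$.

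The first terms are centered and independent across machines. Equations (A3) and (A6) therefore give:

$$\mathbb E\Big\|\frac1m\sum_lf_{D_l}-f_\rho\Big\|_{L^2}^2\le3\Big(\frac{4h^2\mathcal N(\lambda)}N+4\lambda^{2r}+\frac{8h^2}{\lambda N^3}\Big)\le C\lambda^{2r}.$$

The last inequality uses $\lambda\ge N^{-1/(2r+\beta)}\ge N^{-1}$. The choice of $\lambda$ completes the proof. □
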